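# Removing the Chi-Square Inflation of Robust Location Tests via the Kummer Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gross errors, the Lq-likelihood-ratio-type test of Qin and Priebe has a weighted chi-square limit, and tuning $q$ moves the weights toward 1. This article determines how far that improvement can go for location parameters and regression coefficients. We construct a bounded-influence test from the criterion $\log \mathbb E|x+\sigma Z|^{-q}$, where $Z$ is standard normal and $0<q<1$. Assume bounded covariates, independent errors with a bounded density, and an identification condition. With a vanishing lower bound on $\sigma$, the uncorrected statistic then has an exactly chi-square null limit, whatever the error density. Its efficiency relative to the t test is at least $q^2$. Conversely, every smooth scale-invariant criterion outside this family and its normal limit, with loss increasing in the absolute residual and weight 1 at the normal model, is inflated by arbitrarily small symmetric contamination. We also give lower bounds for known scale, asymmetric one-sample contamination, and multivariate data.

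## 1. INTRODUCTION

Much of the convenience of the likelihood ratio test (LRT) comes from its calibration: one subtracts two maximized criteria and consults a chi-square table. Robust versions of the test usually give this up. Their null limits are weighted sums of chi-square variables, with weights that depend on the unknown distribution of the data (Kent, 1982; Heritier and Ronchetti, 1994).

Specifically, consider the gross error model $H=(1-\varepsilon)\Phi+\varepsilon G$, where $\Phi$ is the standard normal distribution and $G$ is unknown. Qin and Priebe (2017) built the Lq-likelihood-ratio-type test (LqRT) from the Lq-likelihood of Ferrari and Yang (2010). Their Theorem 4 states that, for a simple null hypothesis, small $\varepsilon$, $q$ near 1, and under further assumptions, its weights are closer to 1 than those of the LRT. Some dependence on $\varepsilon$ and $G$ remains, and they use the bootstrap to handle it. We ask whether a better criterion can remove this dependence entirely.

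Existing remedies modify the statistic. Schrader and Hettmansperger (1980) and Royall and Tsou (2003) divide it by an estimated weight. Robinson, Ronchetti and Young (2003) use a saddlepoint exponent, and Dufour and Tuvaandorj (2025) add terms built from estimated information matrices. Kent (1982) identified situations in which the ordinary LRT needs no correction. The familiar example is the normal LRT for a mean with unknown variance, whose influence function is unbounded. We are not aware of an earlier bounded-influence example, or of a classification.

Our construction uses an observation of Chesher (1984): the misspecification indicator of White (1982) is the score for the variance of a random parameter. Hansen and Tong (2026, Lemma 2) record the same identity for the Gauss–Cauchy convolution, which they study under correct specification. We make this score the estimating equation for scale. Scale invariance then leaves a one-parameter family of criteria, which we call Kummer likelihoods. As in Mizera and Müller (2002), the coefficient of $\log\sigma$ need not be 1.

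We obtain three groups of results.

1. **Exactness.** In a linear model satisfying Assumptions 1 and 2 below, the weight of the Kummer test never exceeds 1. It equals 1 unless the fitted scale sits on an imposed lower bound. A small enough bound is inactive for any given bounded error density. For each $\varepsilon<1/2$, one choice of $q$ and of the bound makes it inactive for every $G$.
2. **Lower bounds.** Among the invariant criteria of Definition 3 that have weight 1 at $\Phi$, only the Kummer likelihoods and their normal limit avoid inflation of order $\varepsilon$. With known scale, the smallest possible worst-case weight is $1/(1-\varepsilon)$. For one sample with asymmetric contamination, the best order attainable with bounded influence in this class is $\varepsilon^2$. In two or more dimensions, affine invariance leaves only Hotelling's test.
3. **Efficiency.** For a fixed lower bound on the scale, the least efficiency of the Kummer test relative to the t test is exactly $q^2$.

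Throughout, bold letters denote vectors and matrices, subscripts $x$, $m$ and $t$ denote partial derivatives, and $Z\sim\Phi$. We write $\chi^2_r(\Delta)$ for a chi-square variable with noncentrality $\Delta$. Constants $c$ and $C$ may change from line to line.

Section 2 introduces the Kummer likelihood, and Section 3 studies the test. Section 4 contains the lower bounds, and Section 5 discusses the selection of $q$. Section 6 concludes. All proofs are in Section 7.

## 2. PRELIMINARY CONCEPTS

### 2.1 Likelihood-Ratio-Type Tests and Their Weights

Consider the model $y_i=\mathbf x_i^T\theta+\eta_i$, $i=1,\dots,n$, with $\eta_i\sim H$. Partition $\theta=(\alpha,\beta)$ with $\alpha\in\mathbb R^r$. We test $H_0:\alpha=\mathbf 0$. The one-sample and two-sample problems are special cases.

A criterion $\ell(x,t)$, where $t=\sigma^2$ is a squared scale, defines the statistic
$$
D=2\sup_{\theta,t}\sum_{i=1}^n\ell(y_i-\mathbf x_i^T\theta,t)-2\sup_{\theta,t:\,\alpha=\mathbf 0}\sum_{i=1}^n\ell(y_i-\mathbf x_i^T\theta,t). \tag{1}
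$$
For $\xi=(m,t)$, put
$$
A(\xi)=\mathbb E_H\,\ell_x(\eta-m,t)^2,\qquad B(\xi)=-\mathbb E_H\,\ell_{xx}(\eta-m,t).
$$
The *weight* is $\lambda=A/B$ and the *efficacy* is $e=B^2/A$. Both are evaluated at the population value of the fitted location and scale. The starting point of this article is the identity
$$
A-B=\mathbb E_H[\ell_{xx}+\ell_x^2]. \tag{2}
$$
If the integrand is a multiple of $\ell_t$, then fitting $t$ forces $\lambda=1$.

### 2.2 Kummer Likelihood

**Definition 1.** For $0<q<1$, let
$$
u(x,t)=\frac{\mathbb E|x+\sqrt t\,Z|^{-q}}{\mathbb E|Z|^{-q}}=t^{-q/2}\,U(x/\sqrt t).
$$
The *Kummer likelihood* is the criterion $\ell=\log u$. Put $\psi=-U'/U$ and $\gamma=U''/U$. For $q=1$, set $U(z)=e^{-z^2/2}$, which gives the normal likelihood.

For $q<1$, the function $u(\cdot,t)$ is not integrable, so it serves only as a criterion.

**Lemma 1.** *Let $0<q<1$.*

*(a) $U(z)={}_1F_1(q/2;1/2;-z^2/2)$, where ${}_1F_1$ is Kummer's function. Moreover,*
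$$
\gamma(z)=\psi(z)^2-\psi'(z)=z\psi(z)-q,\qquad \ell_{xx}+\ell_x^2=2\ell_t=\frac{\gamma(x/\sqrt t)}{t}. \tag{3}
$$

*(b) We have $0<\psi(z)/z<1$ for $z\ne0$. As $z\to\infty$, $U(z)\sim c_qz^{-q}$ with $c_q>0$, and $\psi(z)\sim q/z$. For each $\tau>0$, every partial derivative of $\ell$ of positive order is bounded on $\mathbb R\times[\tau,\infty)$.*

*(c) There is $z_0>0$ such that $\gamma(z)<0$ for $|z|<z_0$ and $\gamma(z)>0$ for $|z|>z_0$.*

## 3. KUMMER-LIKELIHOOD-RATIO-TYPE TEST

### 3.1 Test Statistic

Like a normal mixture likelihood, the Kummer likelihood diverges when a residual is zero and $t\to0$. We therefore impose a *floor* $t\ge\tau>0$. For $0<q<1$, let $D_q$ be the statistic (1) with this criterion and this floor.

**Definition 2.** Let $L(m,t)=\mathbb E_H[\ell(\eta-m,t)-\ell(\eta,1)]$, and let $K$ be the set of maximizers of $L$ on $\mathbb R\times[\tau,\infty)$. The floor is *inactive* if $t>\tau$ at every point of $K$.

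By Lemma 1(b), $L$ is finite for every $H$.

**Assumption 1.** The pairs $(\mathbf x_i,\eta_i)$ are i.i.d., and $\mathbf x_i$ is bounded and independent of $\eta_i$. The matrix $\mathbf Q=\mathbb E\,\mathbf x_i\mathbf x_i^T$ is nonsingular. The support of $H$ has a finite accumulation point.

**Assumption 2.** One of the following holds.

- **(I)** The vector $\beta$ contains an intercept. In addition, either no nonconstant linear combination of the covariates has finite support, or no two points of $K$ have the same $t$.
- **(S)** $H$ is symmetric about 0, and every point of $K$ has $m=0$.

*Remark:* Assumption 2 ensures that the criterion identifies the true $\alpha$. Condition (I) holds for every $H$ when we test slopes of covariates that have a joint density. Condition (S) holds for every symmetric unimodal $H$ (Section 7.2). We need neither moments of $H$ nor a unique maximizer.

### 3.2 Robust Properties

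**Theorem 1.** *If $H$ is not a point mass, then $K$ is nonempty and compact. At every $\xi=(m,t)\in K$ we have $0<\lambda(\xi)\le1$, and $\lambda(\xi)=1$ if $t>\tau$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\alpha=\delta/\sqrt n$, and put $\Delta=\delta^T([\mathbf Q^{-1}]_{\alpha\alpha})^{-1}\delta$. There is a random point $\xi^*\in K$ such that $D_q$ converges in distribution to a variable whose conditional law given $\xi^*$ is that of*
$$
\lambda(\xi^*)\,\chi^2_r\big(e(\xi^*)\Delta\big).
$$
*In particular, chi-square critical values give asymptotic size at most the nominal level. If the floor is inactive, the null limit is exactly $\chi^2_r$.*

*Remark:* This does not conflict with the inflation result in Theorem 3 of Qin and Priebe (2017), which concerns a simple null hypothesis. Here the estimated scale absorbs the discrepancy (2). Theorem 6 shows that a nuisance parameter is necessary.

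### 3.3 Critical Values

The next theorem gives three situations in which the floor is inactive, so that chi-square critical values are asymptotically exact.

**Theorem 3.**

*(a) Fix $q\in(0,1)$, and let $H$ have a bounded density. For all sufficiently small $\tau$, the set $K$ is the same and the floor is inactive. If Assumptions 1 and 2 hold with this $K$, then Theorem 2 holds, with $\lambda=1$, for any data-dependent floor $\tau_n$ satisfying $\tau_n=o_p(1)$ and $\log(1/\tau_n)=o_p(\sqrt n)$.*

*(b) Fix $\varepsilon<1/2$ and $0<\tau\le1/4$. There is $q_0<1$ such that, for all $q\in(q_0,1)$ and all $H=(1-\varepsilon)\Phi+\varepsilon G$, every point of $K$ has $t>1/4$.*

*(c) Fix $q\in(0,1)$. Under $\Phi$, the function $L$ has a unique maximizer $(0,t_0)$ on $\mathbb R\times(0,\infty)$. For $\tau<t_0$ there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $G$, the set $K$ is a single point and the floor is inactive. This point has $m=0$ if $G$ is symmetric.*

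*Remark:* In (a), one may take $\tau_n=s_n^2/n$, where $s_n$ is the median absolute deviation of the responses. The test is then scale invariant. Parts (b) and (c) allow point-mass contamination. Thus, for slopes of bounded covariates with a joint density, a single test has a $\chi^2_r$ null limit throughout any prescribed gross error neighborhood with $\varepsilon<1/2$.

### 3.4 Influence Function and Breakdown Point

At the normal model with $\tau<t_0$, the location estimate has influence function $-\ell_x(x,t_0)/B$. By Lemma 1, it is bounded and tends to zero at infinity. The same is true of the scale score. The location and scale functionals also withstand any contamination fraction below one half.

**Theorem 4.** *Fix $q\in(0,1)$, $\tau>0$ and $\varepsilon<1/2$. The sets $K$ for $H=(1-\varepsilon)\Phi+\varepsilon G$ lie in a compact set that does not depend on $G$.*

## 4. LOWER BOUNDS

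### 4.1 Uniqueness of the Kummer Likelihood

We now consider general criteria in the one-sample problem.

**Definition 3.** Let $\ell(x,t)$ be twice continuously differentiable and even in $x$. It is *calibrated* if, at some $t_0>0$,
$$
\mathbb E\,\ell_t(Z,t_0)=0\qquad\text{and}\qquad 0<A(0,t_0)=B(0,t_0)<\infty\ \text{ under }\Phi.
$$
It is *invariant* if $\ell(x,t)=\log V(x/\sqrt t)-\frac a2\log t$, where $a\in\mathbb R$ and $V$ is positive, nonconstant, and nonincreasing on $[0,\infty)$.

The condition $A=B$ is only a normalization. Whenever $A$ and $B$ are positive and finite, it is achieved by multiplying $\ell$ by a constant.

**Theorem 5.** *For a calibrated criterion, exactly one of the following holds.*

*(i) The function $\ell_{xx}(\cdot,t_0)+\ell_x(\cdot,t_0)^2$ is a constant multiple of $\ell_t(\cdot,t_0)$.*

*(ii) There are $c>0$ and a distribution $G$ with a smooth symmetric unimodal density such that, under $(1-\varepsilon)\Phi+\varepsilon G$, the point $(0,t_0)$ solves the population estimating equations and $\lambda(0,t_0)=1+c\varepsilon+O(\varepsilon^2)$.*

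*A calibrated invariant criterion satisfies (i) if and only if it is a Kummer likelihood with $0<q\le1$, up to an additive constant and the unit of $t$.*

*Remark:* Suppose that $(0,t_0)$ is the unique maximizer under $\Phi$ on a compact parameter set, and is interior and nondegenerate. It then remains the maximizer in (ii) for small $\varepsilon$, because the constructed $G-\Phi$ has compact support. The asymptotic size therefore exceeds the nominal level.

*Remark:* The calibrated LqRT for a normal mean with unknown variance falls under (ii) for every $q<1$. Its $\ell_x^2$ is a nonzero multiple of $x^2e^{-(1-q)x^2/t}$, whereas $\ell_{xx}$ and $\ell_t$ are constants plus polynomial multiples of $e^{-(1-q)x^2/(2t)}$.

### 4.2 Known Scale

**Theorem 6.** *Let $\ell(x)$ be even and twice continuously differentiable, with $0<A=B<\infty$ under $\Phi$. Evaluate $\lambda$ at $m=0$ under $(1-\varepsilon)\Phi+\varepsilon G$, and set $\lambda=\infty$ if $B\le0$. For every $\varepsilon\in(0,1)$,*
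$$
\sup_{G\text{ symmetric}}\lambda\ \ge\ \frac1{1-\varepsilon}.
$$
*The infimum of the left side over all such criteria equals $1/(1-\varepsilon)$.*

*Remark:* The proof uses a differential inequality of the kind that appears in the change-of-variance theory of Hampel, Rousseeuw and Ronchetti (1981).

### 4.3 Asymmetric Contamination in One Sample

Theorem 2 requires no symmetry for slopes. In one sample, asymmetric contamination moves the fitted location, and we take the null hypothesis to specify its population value. Let $\mathbf A$ and $\mathbf B$ be the second moment of the score and the negative expected Hessian in $(m,t)$. The weight is then the nonzero eigenvalue in the formula of Heritier and Ronchetti (1994), namely
$$
\lambda_1=\frac{\mathbf v^T\mathbf A\mathbf v}{\mathbf v^T\mathbf B\mathbf v},\qquad \mathbf v=(1,-B_{12}/B_{22})^T.
$$
It reduces to $\lambda$ under symmetry.

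**Theorem 7.** *For the Kummer likelihood with $0<q<1$ and $\tau<t_0$, there are $c,C>0$ such that, for all small $\varepsilon$,*
$$
c\,\varepsilon^2\le\sup_G|\lambda_1-1|\le C\varepsilon^2.
$$

*Remark:* Together with Theorem 5, this shows that $\varepsilon^2$ is the best possible order among calibrated invariant criteria with bounded location score. Only the Kummer likelihoods attain it.

### 4.4 Multivariate Location

For observations in $\mathbb R^d$, consider the affine invariant criteria
$$
\ell(\mathbf x,\boldsymbol\Sigma)=\log v(\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x)-\tfrac a2\log\det\boldsymbol\Sigma,
$$
where $v$ is positive, nonconstant, nonincreasing, and twice continuously differentiable. Here $\mathbf A$ and $\mathbf B$ denote the $d\times d$ matrices for location.

**Theorem 8.** *Let $d\ge2$. Suppose that under $N(\mathbf 0,\mathbf I)$ the point $(\mathbf 0,t_0\mathbf I)$ solves the estimating equations, with $\mathbf A=\mathbf B$ finite and positive definite. Then one of the following holds.*

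*(i) We have $v(s)\propto e^{-\kappa s}$ for some $\kappa>0$ and $a=1$, so the test is equivalent to Hotelling's test.*

*(ii) For some centrally symmetric contamination $G$, the same point remains a solution, and the largest eigenvalue of $\mathbf A\mathbf B^{-1}$ is at least $1+c\varepsilon$ for some $c>0$ and all small $\varepsilon$.*

## 5. SELECTION OF $q$

Under the alternatives of Theorem 2, the t and F tests have noncentrality $\Delta/\mathrm{Var}(\eta)$. The asymptotic relative efficiency of the Kummer test at $\xi$ is therefore $e(\xi)\mathrm{Var}(\eta)$. If $\lambda(\xi)<1$, this refers to the test adjusted to have exact size.

**Theorem 9.** *Fix $q\in(0,1)$ and $\tau>0$. For every $H$ with finite positive variance and every $\xi\in K$,*
$$
e(\xi)\,\mathrm{Var}(\eta)\ge q^2.
$$
*The constant cannot be improved, even among distributions with smooth densities for which (S) holds and the floor is inactive.*

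Thus $q$ can be chosen as the square root of the desired efficiency guarantee. The choice $q=0.93$ guarantees $0.8649$, which exceeds the constant $0.864$ of the Wilcoxon test (Hodges and Lehmann, 1956). The choice $q=0.975$ guarantees more than $0.95$.

This compares worst cases and does not imply dominance over the Wilcoxon test. High guarantees are also available outside the class (1), from trimmed means (Bickel, 1965) and normal scores (Chernoff and Savage, 1958).

## 6. CONCLUSION

The inflation that the LqRT reduces can be removed, under Assumptions 1 and 2 and an inactive floor, while the influence function stays bounded. Among calibrated invariant criteria, the Kummer likelihoods are the only way to do so. Theorems 6–8 quantify what remains unavoidable with known scale, asymmetric one-sample contamination, and affine invariance.

Our limit theorems hold for each fixed $H$ and fixed $q$. We have not studied finite-sample accuracy, data-dependent $q$, or algorithms for maximizing the nonconcave criterion.

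## 7. APPENDIX

### 7.1 Proof of Lemma 1

As a Gaussian convolution, $u$ satisfies $u_t=u_{xx}/2$. Substituting $u=t^{-q/2}U(x/\sqrt t)$ gives
$$
U''+zU'+qU=0,\qquad U(0)=1,\quad U'(0)=0. \tag{4}
$$
This is Kummer's equation in the variable $-z^2/2$, and (a) follows.

Euler's integral for ${}_1F_1$ gives
$$
U(z)=\mathbb E\,e^{-Wz^2/2},\qquad W\sim\mathrm{Beta}\big(\tfrac q2,\tfrac{1-q}2\big). \tag{5}
$$
Hence $\psi(z)/z$ is a weighted mean of $W$ and lies in $(0,1)$. Watson's lemma, applied to (5) and its derivatives, gives $U(z)\sim c_qz^{-q}$ and
$$
U^{(j)}(z)/U(z)\sim(-1)^j\,q(q+1)\cdots(q+j-1)\,z^{-j}\qquad(z\to\infty). \tag{6}
$$
By the heat equation, each derivative of $\ell$ is a polynomial in the functions $t^{-j/2}(U^{(j)}/U)(x/\sqrt t)$. This proves (b).

Differentiating (4) twice shows that $U''$ solves the same equation with $q+2$ in place of $q$, and $U''(0)=-q$. Kummer's transformation then gives
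$$
U''(z)=-q\,e^{-z^2/2}\,{}_1F_1\big(-\tfrac{q+1}2;\tfrac12;\tfrac{z^2}2\big).
$$
Since $-(q+1)/2\in(-1,0)$, every term of this series after the leading 1 is negative. This proves (c). ∎

### 7.2 Proofs of Theorems 1 and 4

By Lemma 1, $u(x,t)$ is bounded above and below by constant multiples of $(\sqrt t+|x|)^{-q}$. Let $t\ge\tau$ and $R=\sqrt t+|m|$. For every $x$,
$$
\frac{1+|x|}{\sqrt t+|x-m|}\le\max\Big\{1,\frac{1+|m|}{\sqrt\tau}\Big\}\le CR.
$$
For $|x|\le N$, we also have $\sqrt t+|x-m|\ge\max\{\sqrt\tau,R-N\}\ge R/C_N$. Therefore
$$
\ell(x-m,t)-\ell(x,1)\le
\begin{cases}C+q\log R&\text{for all }x,\\ C_N-q\log R&\text{for }|x|\le N.\end{cases} \tag{7}
$$
If $P(|\eta|\le N)\ge\pi>1/2$, it follows that $L(m,t)\le C_N-(2\pi-1)q\log R$ for $R\ge1$. Also, $L(0,\tau)$ is bounded below uniformly in $H$. So $K$ is nonempty and compact, and it lies in a compact set depending only on $q,\tau,N,\pi$. Choosing $N$ with $(1-\varepsilon)P(|Z|\le N)>1/2$ proves Theorem 4.

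By (2) and (3), $A-B=2L_t$. On $K$ we have $L_t\le0$, with equality if $t>\tau$. Finally, $A>0$ because $\psi$ vanishes only at 0. This proves Theorem 1. ∎

We record two further facts.

*Stability.* If $H_j\to H$ weakly, then $L$, its derivatives, and $A$ converge uniformly on compact sets. Indeed, the integrands are bounded, continuous, and uniformly Lipschitz in $(m,t)$. By the compactness just proved, the sets $K$ for $H_j$ eventually lie in any neighborhood of the set $K$ for $H$.

*Condition (S) for symmetric unimodal $H$.* By Fubini's theorem,
$$
L(0,t)-L(m,t)=\int_0^\infty|\ell_x(s,t)|\,\big[P(|\eta|\le s)-P(|\eta-m|\le s)\big]\,ds.
$$
The bracket is nonnegative. If it vanishes almost everywhere, then $|\eta|$ and $|\eta-m|$ have the same law. This gives $(1-\cos m\omega)\,\mathbb E\cos\omega\eta=0$ for all $\omega$, which forces $m=0$.

### 7.3 Proof of Theorem 2

*Step 1: Compactness.* Let $\mathbf h$ be the difference between $\theta$ and its true value, and put $R=\sqrt t+|\mathbf h|$. Assumption 1 gives $c,\pi>0$ with $P(|\mathbf x^T\mathbf h|\ge c|\mathbf h|)\ge\pi$ for all $\mathbf h$. Choose $N$ with $P(|\eta|>N)<\pi/4$.

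By the uniform law of large numbers for half-spaces, two statements hold for all $\mathbf h$ with probability tending to one. A fraction at least $\pi/2$ of the observations satisfy both $|\eta_i|\le N$ and $|\mathbf x_i^T\mathbf h|\ge c|\mathbf h|$. A fraction at most $\pi/4$ satisfy $|\eta_i|>N$. Then (7) gives, for $R\ge1$,
$$
M_n:=\frac1n\sum_i\big[\ell(\eta_i-\mathbf x_i^T\mathbf h,t)-\ell(\eta_i,1)\big]\le C-\frac{q\pi}4\log R.
$$
Thus both suprema in (1) are attained in a fixed compact set, with probability tending to one.

*Step 2: Consistency.* Write $\mathbf x_i^T\mathbf h=m+\mathbf w_i^T\mathbf b$. In case (I), $\mathbf w_i$ consists of the non-intercept covariates minus their expectations. In case (S), $\mathbf w_i=\mathbf x_i$ and $m$ is fixed at 0. Put $\xi=(m,t)$ and $\mathbf Q_w=\mathbb E\,\mathbf w\mathbf w^T$. Then $[\mathbf Q_w^{-1}]_{\alpha\alpha}=[\mathbf Q^{-1}]_{\alpha\alpha}$, and the null constraint is $\mathbf b_\alpha=-\delta/\sqrt n$.

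Uniformly on compact sets, $M_n(\mathbf b,\xi)\to\mathbb E\,L(m+\mathbf w^T\mathbf b,t)$ in probability. The limit is maximal exactly when $(m+\mathbf w^T\mathbf b,t)\in K$ almost surely. Each section $\{m:(m,t)\in K\}$ is finite, because it is compact and $L_{mm}=-B<0$ on it. Assumption 2 therefore forces $\mathbf b=\mathbf 0$ and $\xi\in K$. So the unrestricted maximizer $(\hat{\mathbf b},\hat\xi)$ and the restricted maximizer $(\tilde{\mathbf b},\tilde\xi)$ both approach $\{\mathbf 0\}\times K$ in probability.

*Step 3: Expansion.* Define
$$
\mathbb S_n(\xi)=-n^{-1/2}\sum_i\mathbf w_i\,\ell_x(\eta_i-m,t),\qquad \mathbb G_n(\xi)=\sqrt n\,[M_n(\mathbf 0,\xi)-L(\xi)].
$$
The process $\mathbb S_n$ is centered and uncorrelated with $\mathbb G_n$. This follows from $\mathbb E\mathbf w=\mathbf 0$ in case (I), and from parity in case (S). The summands are bounded and Lipschitz in $\xi$ on compact sets. Hence $(\mathbb S_n,\mathbb G_n)$ converges weakly to a pair $(\mathbb S,\mathbb G)$ of independent continuous Gaussian processes.

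Since third derivatives are bounded, uniformly in $\xi$ as $\mathbf b\to\mathbf 0$,
$$
2n[M_n(\mathbf b,\xi)-M_n(\mathbf 0,\xi)]=2\sqrt n\,\mathbf b^T\mathbb S_n(\xi)-n\,\mathbf b^T[B(\xi)\mathbf Q_w+o_p(1)]\,\mathbf b. \tag{8}
$$
The function $B$ is bounded away from zero near $K$, and $\mathbf b^\circ=(-\delta/\sqrt n,\mathbf 0)$ is feasible in both problems. Comparing each maximizer with $\mathbf b^\circ$ at the same $\xi$ shows that $\hat{\mathbf b}$ and $\tilde{\mathbf b}$ are $O_p(n^{-1/2})$.

*Step 4: Both fits select the same point of $K$.* Comparison with $(\mathbf b^\circ,\xi)$ for $\xi\in K$ gives $M_n(\mathbf 0,\hat\xi)\ge\max_KM_n(\mathbf 0,\cdot)-O_p(1/n)$. Since $L$ is maximal on $K$,
$$
\mathbb G_n(\hat\xi)\ge\max_K\mathbb G_n-o_p(1). \tag{9}
$$
The same holds for $\tilde\xi$.

We use Lemma 2.6 of Kim and Pollard (1990): a continuous Gaussian process on a compact metric space has an almost surely unique maximizer if all its increments between distinct points have positive variance.

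If an increment of $\mathbb G$ has zero variance, then $\ell(x-m,t)-\ell(x-m',t')$ is constant on the support of $H$. By real analyticity and Assumption 1, it is constant on $\mathbb R$. Comparing modes gives $m=m'$, and $\ell_{xx}(0,t)=-q/t$ gives $t=t'$. Hence $\mathbb G$ has a unique maximizer $\xi^*$ on $K$, and $\xi^*$ is independent of $\mathbb S$. By tightness and (9), every weak limit point of $(\mathbb S_n,\mathbb G_n,\hat\xi,\tilde\xi)$ is $(\mathbb S,\mathbb G,\xi^*,\xi^*)$.

*Step 5: The limit.* Let $d_n(\xi)$ be the maximum of $2\mathbf a^T\mathbb S_n(\xi)-B(\xi)\mathbf a^T\mathbf Q_w\mathbf a$ over all $\mathbf a$, minus its maximum subject to $\mathbf a_\alpha=-\delta$. Using each fit's $\xi$ as a candidate in the other fit, (8) gives
$$
d_n(\tilde\xi)-o_p(1)\le D_q\le d_n(\hat\xi)+o_p(1).
$$
Both bounds converge jointly to $B(\xi^*)(\mathbf a^*_\alpha+\delta)^T([\mathbf Q^{-1}]_{\alpha\alpha})^{-1}(\mathbf a^*_\alpha+\delta)$, where $\mathbf a^*=\mathbf Q_w^{-1}\mathbb S(\xi^*)/B(\xi^*)$. Given $\xi^*$, the vector $\mathbf a^*$ is $N(\mathbf 0,\mathbf Q_w^{-1}/e(\xi^*))$. Since $B/e=\lambda$, the theorem follows. ∎

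### 7.4 Proof of Theorem 3

**(a)** Put $k(z)=\log(U(z)|z|^q/c_q)$, so that $\ell(x,t)=\log(c_q|x|^{-q})+k(x/\sqrt t)$. By (3), $zk'(z)=-\gamma(z)$. Thus $k$ has a logarithmic singularity at 0 and is $O(z^{-2})$ at infinity. Integration by parts gives
$$
\int_0^\infty k=\int_0^\infty\gamma=\int_0^\infty\psi^2>0. \tag{10}
$$
We can write $L(m,t)=L_0(m)+\mathbb E\,k((\eta-m)/\sqrt t)$. Because the density is bounded, $|L(m,t)-L_0(m)|\le C\sqrt t$. Hence $L_0$ is continuous, tends to $-\infty$ as $|m|\to\infty$, and has a maximizer $m_0$.

By (10) and dominated convergence, $I_s=\int_0^\infty z^{s-1}k(z)\,dz>0$ for some $s\in(0,1)$. Since $\mathbb E|\eta-m_0|^{-s}<\infty$, Fubini's theorem gives
$$
\int_0^\infty\sigma^{-s-1}\big[L(m_0,\sigma^2)-L_0(m_0)\big]\,d\sigma=I_s\,\mathbb E|\eta-m_0|^{-s}>0.
$$
Therefore $L^*:=\sup_{m,\,t>0}L>\max L_0$. The bound on $|L-L_0|$ now excludes small $t$, which proves the first assertion.

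For the second assertion, fix a small $\tau$. By Lemma 1, $\ell_t(x,t)\ge-\frac q{2t}\mathbf 1\{|x|<z_0\sqrt t\}$. Slabs form a Vapnik–Chervonenkis class. So, uniformly in $\mathbf h$ and $t$, the fraction of observations with $|\eta_i-\mathbf x_i^T\mathbf h|<z_0\sqrt t$ is at most $C\sqrt t+O_p(n^{-1/2})$. Integrating in $t$ gives, uniformly in $\mathbf h$ and $t\in[\tau_n,\tau]$,
$$
M_n(\mathbf h,t)\le M_n(\mathbf h,\tau)+C\sqrt\tau+O_p(n^{-1/2})\log(\tau/\tau_n).
$$
By Steps 1 and 2 above, the right side is at most $\max L_0+C\sqrt\tau+o_p(1)$, with $C$ independent of $\tau$. Both suprema over $t\ge\tau$ tend to $L^*$. For small $\tau$, the floors $\tau_n$ and $\tau$ therefore give the same statistic with probability tending to one.

**(b)** We need two bounds that are uniform in $q\in[1/2,1)$. For $t<T$, we have $(y-m)^2/t+m^2/(T-t)\ge y^2/T$. Applying this to the Gaussian kernels in Definition 1 gives the classical Harnack inequality
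$$
\ell(x-m,t)-\ell(x,T)\le\frac12\log\frac Tt+\frac{m^2}{2(T-t)}. \tag{11}
$$
Next, put $\kappa=1-q$. On $(0,1/2)$, the density of $W$ in (5) is within constant factors of $\kappa w^{q/2-1}$. Hence
$$
c\kappa(1+|z|)^{-q}\le U(z)\le e^{-z^2/4}+C\kappa(1+|z|)^{-q}. \tag{12}
$$
Also $e^{-z^2/2}\le U\le1$. Since $\mathbb EW=q$, we have $U(z)\to e^{-z^2/2}$ locally uniformly as $q\to1$.

Suppose that (b) fails. Then there is a sequence with $q\to1$, contaminations $G$, and maximizers $(m,t)$ with $\tau\le t\le1/4$. We pass to subsequences and suppress the index.

If $(m,t)$ converges, apply (11) to the part under $G$ and dominated convergence to the part under $\Phi$. In terms of the limiting $(m,t)$, the upper limit of $L(m,t)-L(0,1)$ is at most
$$
\frac12\log\frac1t+\frac{\varepsilon m^2}{2(1-t)}-\frac{1-\varepsilon}2\Big(\frac{1+m^2}t-1\Big)\le\frac12\log\frac1t-\frac14\Big(\frac1t-1\Big)<0.
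$$
This contradicts maximality.

Otherwise $|m|\to\infty$. Put $\pi_m=P(|Z|\le|m|/2)$, which tends to 1. Since $\sqrt t\le1/2$ and $U$ decreases in $|z|$,
$$
\mathbb E\,\ell(Z-m,t)\le C+\pi_m\log U(m).
$$

If $|m|\le\log(1/\kappa)$, then (12) gives $\log U(m)\le C-|m|$. Use (11) with $T=m^2$ for the part under $G$, and note that $\mathbb E\,\ell(Z,m^2)\ge-\log|m|-1/2$. This gives
$$
L(m,t)-L(0,m^2)\le C+\log|m|-(1-\varepsilon)\pi_m|m|\to-\infty.
$$

If $|m|>\log(1/\kappa)$, put $\nu=\log(|m|^q/\kappa)$, which tends to infinity. Eventually $e^{-m^2/4}\le\kappa|m|^{-q}$, so $\log U(m)\le C-\nu$. By (12) and $1+|x|\le(1+|m|)(1+|x-m|)$, we also have $\ell(x-m,t)-\ell(x,1)\le C+\nu$ for every $x$. Since $\varepsilon<1/2$,
$$
L(m,t)-L(0,1)\le C-[(1-\varepsilon)\pi_m-\varepsilon]\,\nu\to-\infty.
$$
Both cases contradict maximality.

**(c)** Under $\Phi$, maximizers have $m=0$ by Section 7.2. The derivative $L_t(0,t)$ is a smooth positive multiple of
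$$
J(t)=\int\gamma(z)\,e^{-t(z^2-z_0^2)/2}\,dz.
$$
Lemma 1(c) gives $J'<0$ and $J(t)\to-\infty$, while (10) gives $J(0+)>0$. So $J$ has exactly one zero $t_0$, and $L_{tt}(0,t_0)<0$. At this point $L_{mm}=-A<0$ and $L_{mt}=0$.

Contamination changes $L$ and its derivatives by $O(\varepsilon)$ on compact sets, uniformly in $G$. By Theorem 4, for small $\varepsilon$ all maximizers lie in a small ball around $(0,t_0)$ on which $L$ is strictly concave. The maximizer is therefore unique and within $O(\varepsilon)$ of $(0,t_0)$. For symmetric $G$, uniqueness forces $m=0$. ∎

### 7.5 Proof of Theorem 5

Put $f=\ell_{xx}+\ell_x^2$, with all functions evaluated at $t_0$. Suppose that some $b\in C_c^\infty(0,\infty)$ satisfies $\int b=\int b\ell_t=0$ and $\int bf>0$. Let $\varphi$ be the standard normal density. After shrinking $b$, the function $g(x)=\varphi(x)+b(|x|)$ is a smooth symmetric unimodal density. Contamination by $g$ preserves both estimating equations and gives $A-B=2\varepsilon\int bf$. This is (ii).

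If no such $b$ exists, then $b\mapsto\int bf$ vanishes on the common kernel of the other two linear functionals. Hence $f=c_0+c_1\ell_t$ on $(0,\infty)$, and on $\mathbb R$ by evenness and continuity. Taking expectations under $\Phi$ gives $c_0=0$, which is (i). By (2), the two alternatives exclude each other.

For an invariant criterion, (i) reads $V''=-\kappa(zV'+aV)$ for some constant $\kappa$. The scale equation says that $a$ is the expectation of $-zV'(z)/V(z)$ at $z=Z/\sqrt{t_0}$, so $a>0$. If $\kappa=0$, then $V$ is constant. If $\kappa<0$, then $V''(0)>0$. Both are excluded, so we may rescale $z$ to make $\kappa=1$. Then $V/V(0)$ solves (4) with $q=a$.

It remains to show that $a\le1$. The function $F=V'+zV$ satisfies $F(0)=0$ and $F'=(1-a)V$. If $a>1$, then $(e^{z^2/2}V)'=e^{z^2/2}F\le F(1)<0$ for $z\ge1$, which contradicts $V>0$. Conversely, every Kummer likelihood satisfies (i) by (3), which also holds for $q=1$. ∎

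### 7.6 Proof of Theorem 6

Put $f=-\ell'$ and $A_0=\mathbb Ef(Z)^2=\mathbb Ef'(Z)$. Suppose that the supremum $\Lambda$ is finite. Taking $G=\Phi$ shows that $\Lambda\ge1$. Taking $G$ uniform on $\{-x,x\}$ gives, for every $x$,
$$
f(x)^2-\Lambda f'(x)\le\frac{(1-\varepsilon)(\Lambda-1)A_0}{\varepsilon}=:c^2,\qquad c\ge0.
$$
If $f>c$ at some point, then $\Lambda f'\ge f^2-c^2$ forces $f$ to diverge at a finite $x$. Hence $f\le c$, and $f^2\le c^2$ because $f$ is odd. Thus $A_0\le c^2$, which is equivalent to $\Lambda\ge1/(1-\varepsilon)$.

For sharpness, let $f$ be the calibrated multiple of $\tanh(x/s)$. Since $f'\ge0$,
$$
\lambda\le1+\frac{\varepsilon}{(1-\varepsilon)\,\mathbb E\tanh^2(Z/s)}.
$$
The right side tends to $1/(1-\varepsilon)$ as $s\to0$. ∎

### 7.7 Proof of Theorem 7

Put $\mathbf M=\mathbf A-\mathbf B$, evaluated at the maximizer $(m_\varepsilon,t_\varepsilon)=(0,t_0)+O(\varepsilon)$. Theorem 1 gives $M_{11}=0$, so
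$$
\lambda_1-1=\frac{B_{12}\,[-2M_{12}+(M_{22}/B_{22})B_{12}]}{B_{22}\,\mathbf v^T\mathbf B\mathbf v}. \tag{13}
$$
Here $B_{12}=\mathbb E\,\ell_{xt}$ and $M_{12}=-\mathbb E[\ell_{xt}+\ell_x\ell_t]$. Both vanish under $\Phi$ by parity, so both are $O(\varepsilon)$ uniformly in $G$. The denominator stays bounded away from zero. This proves the upper bound.

Now let $G$ be the point mass at $x$. The location equation shows that $m_\varepsilon$ is a constant multiple of $\varepsilon\ell_x(x,t_0)$, up to $O(\varepsilon^2)$. By parity, the change in $t$ has no first-order effect on $B_{12}$ or $M_{12}$. The numerator of (13) is therefore $\varepsilon^2P_1(x)P_2(x)+O(\varepsilon^3)$, where
$$
P_1=\ell_{xt}+c_1\ell_x,\qquad P_2=(2+\kappa)\ell_{xt}+2\ell_x\ell_t+c_2\ell_x.
$$
The constants $c_1,c_2$ do not depend on $x$, and $\kappa=A_{22}/B_{22}-1\ge-1$ is evaluated under $\Phi$. By (6), as $x\to\infty$,
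$$
\ell_x\sim-\frac qx,\qquad \ell_t\sim\frac{q(q+1)}{2x^2},\qquad \ell_{xt}\sim-\frac{q(q+1)}{x^3}.
$$
If $c_j\neq0$, then $P_j$ has exact order $x^{-1}$. If $c_j=0$, it is negative and of exact order $x^{-3}$. So $P_1(x)P_2(x)\ne0$ for some $x$, which proves the lower bound. ∎

### 7.8 Proof of Theorem 8

Rescale $\boldsymbol\Sigma$ so that $t_0=1$, and put $f(\mathbf x)=v(s)$ with $s=|\mathbf x|^2$. Then $\mathbf A-\mathbf B=\mathbb E[\nabla^2f/f]$. Apply the argument of Section 7.5 to each entry, using even functions $b\in C_c^\infty(\mathbb R^d)$.

If some entry of $\nabla^2f/f$ is outside the span of the $\boldsymbol\Sigma$-scores, we obtain a contamination with $\mathbf A-\mathbf B=\varepsilon\mathbf M$ and $\mathbf M\ne\mathbf 0$. Replacing $b$ by $-b$ if necessary, $\mathbf M$ has a positive eigenvalue. This gives (ii).

Otherwise each entry of $\nabla^2f$ has the form $-v'(s)\,\mathbf x^T\mathbf C\mathbf x-\frac a2\,\mathrm{tr}(\mathbf C)\,v(s)$ for some symmetric $\mathbf C$. The $(1,2)$ entry is $4v''(s)x_1x_2$. Taking the part that is odd in both $x_1$ and $x_2$ gives $v''=-\kappa v'$ for some $\kappa$. Positivity and monotonicity then give $v=c_0+c_1e^{-\kappa s}$ with $c_1,\kappa>0$.

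Summing the diagonal entries and averaging over spheres gives, for some constant $c$,
$$
4sv''+2dv'=-c\,(sv'+adv/2).
$$
Comparing the coefficients of $se^{-\kappa s}$, $e^{-\kappa s}$ and 1 yields, in turn, $c=4\kappa$, $a=1$ and $c_0=0$. This is (i). ∎

### 7.9 Proof of Theorem 9

*The bound.* Let $\zeta=(\eta-m)/\sqrt t$, and put $J=\mathbb E\psi(\zeta)^2$, $P=\mathbb E\,\zeta\psi(\zeta)$ and $S=\mathrm{Var}(\zeta)$. The conditions $L_m=0$ and $L_t\le0$ give $\mathbb E\psi(\zeta)=0$ and $P\le q$. Lemma 1(b) and the Cauchy–Schwarz inequality give $J\le P\le\sqrt{JS}$, so $J\le S$. By (3), $\mathbb E\psi'(\zeta)=J+q-P$. Therefore
$$
\sqrt{e(\xi)\mathrm{Var}(\eta)}=(J+q-P)\sqrt{S/J}\ \ge\ \sqrt{JS}+q-P\ \ge\ q.
$$

*Sharpness.* Let $H^*$ be uniform on $\{-z_0,z_0\}$. At $z_0$, (3) gives $\psi'=\psi^2$ and $z_0\psi=q$. So $e(0,1)\mathrm{Var}(\eta)=q^2$ under $H^*$. We first show that $K=\{(0,1)\}$ when $\tau=1$.

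The odd function $f=-U'$ increases on $(0,z_0)$ and decreases to zero on $(z_0,\infty)$. Differentiating (4) gives $f''+zf'+(q+1)f=0$, so
$$
\big[f'^2+(q+1)f^2\big]'=-2zf'^2\le0\qquad(z>0).
$$
Thus, if $0<z_-<z_0<z_+$ and $f(z_-)=f(z_+)$, then $|f'(z_+)|\le|f'(z_-)|$. Integrating $1/|f'|$ over the levels of $f$ gives $z_+-z_0\ge z_0-z_-$.

It follows that $f(z+m)\ge f(z-m)$ for $0<m<z\le z_0$. For $m\ge z$, the same inequality holds because $f(z-m)\le0$. Integrating in $m$, we obtain
$$
U(z+m)+U(z-m)\le2U(z)\qquad(0<z\le z_0,\ m\in\mathbb R).
$$
The arithmetic–geometric mean inequality now gives $L(m,t)<L(0,t)$ for $m\ne0$ and $t\ge1$. By Lemma 1(c), $L(0,t)$ is uniquely maximized over $t>0$ at $t=1$. Hence $K=\{(0,1)\}$.

Near $(0,1)$, the function $L$ is even and strictly concave in $m$. By continuity and (7), we still have $K=\{(0,1)\}$ for some floor $\tau<1$. Now replace $H^*$ by $H^**N(0,s)$. By stability, for small $s$ all maximizers are near $(0,1)$, and $L$ remains even and strictly concave in $m$ there. So (S) holds, the floor is inactive, and the relative efficiency tends to $q^2$ as $s\to0$. Rescaling the distribution gives the same conclusion for any prescribed $\tau$. ∎

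## REFERENCES

Bickel, P. J. (1965). On some robust estimates of location. *Ann. Math. Statist.* 36, 847–858.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* 29, 972–994.

Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica* 52, 865–872.

Dufour, J.-M. and Tuvaandorj, P. (2025). Mixed LR-$C(\alpha)$-type tests for irregular hypotheses, general criterion functions and misspecified models. arXiv:2510.17070.

Ferrari, D. and Yang, Y. (2010). Maximum Lq-likelihood estimation. *Ann. Statist.* 38, 753–783.

Hampel, F. R., Rousseeuw, P. J. and Ronchetti, E. (1981). The change-of-variance curve and optimal redescending M-estimators. *J. Amer. Statist. Assoc.* 76, 643–648.

Hansen, P. R. and Tong, C. (2026). Exact likelihood inference and robust filtering for Gauss-Cauchy convolution models. arXiv:2605.01665.

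Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. *J. Amer. Statist. Assoc.* 89, 897–904.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.* 27, 324–335.

Kent, J. T. (1982). Robust properties of likelihood ratio tests. *Biometrika* 69, 19–27.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Mizera, I. and Müller, C. H. (2002). Breakdown points of Cauchy regression-scale estimators. *Statist. Probab. Lett.* 57, 79–89.

Qin, Y. and Priebe, C. E. (2017). Robust hypothesis testing via Lq-likelihood. *Statist. Sinica* 27, 1793–1813. arXiv:1310.7278.

Robinson, J., Ronchetti, E. and Young, G. A. (2003). Saddlepoint approximations and tests based on multivariate M-estimates. *Ann. Statist.* 31, 1154–1169.

Royall, R. and Tsou, T.-S. (2003). Interpreting statistical evidence by using imperfect models: robust adjusted likelihood functions. *J. R. Statist. Soc. B* 65, 391–404.

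Schrader, R. M. and Hettmansperger, T. P. (1980). Robust analysis of variance based upon a likelihood ratio criterion. *Biometrika* 67, 93–101.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1–25.
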